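# The Order of the Identifiability Threshold for Ultrahigh-dimensional Linear Models of Fixed Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consistency theorems for Bayesian variable selection often assume that the true mean, which involves $k$ of the $p$ regressors, is at squared distance of order at least $\sigma^2k\log p$ from every model of size at most $d=K_0k$ that omits an active regressor. The available lower bounds are of order $\sigma^2\log p$. We close this gap for Gaussian errors, fixed $k$ and $d$, and $p\to\infty$ with $n\ge C_0d\log p$, where $C_0$ is an absolute constant. In the worst case over designs, the separation needed for consistent selection is $\sigma^2(1+k^2/d)\log p$, up to absolute constants. Thus the factor $k$ cannot be reduced in order for any fixed $K_0$, and it disappears exactly when $K_0$ is at least of order $k$. The main result is the lower bound, which comes from a design built on a thinned tensor product code. On this design, at a small constant multiple of $\sigma^2(k^2/d)\log p$, even screening down to a small power of $p$ regressors is impossible. A bias-corrected subset search gives the matching upper bound without knowledge of the error variance.

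**Keywords:** Model selection consistency, Screening consistency, Identifiability, Minimax lower bound, Tensor product code.

## 1 Introduction

When regressors far outnumber observations, some of them are bound to be nearly collinear. A selection theorem must therefore assume that the true model stands apart from its competitors. A convenient assumption bounds from below the distance between the true mean and the span of each small model that omits an active regressor. We ask how large this distance has to be.

In the frequentist literature, Shen et al. (2013) and Guo et al. (2020) divide the squared distance by a count of the regressors in which the two models differ. They show that subset selection is consistent when this ratio exceeds a multiple of $\sigma^2\log p$. Necessary conditions are given in these two papers, and by Wainwright (2009) and Gao and Aragam (2025). For the sample sizes considered here, they give a lower bound of order $\sigma^2\log p$ on the squared distance to the nearest wrong model.

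The Bayesian literature uses the undivided distance. Suppose there are $k$ active regressors. Condition 4.4 of Narisetty and He (2014) requires a squared distance above a multiple of $\sigma^2k\log(\sqrt n\vee p)$ for all wrong models of size below a constant times $k$. Mukhopadhyay and Dutta (2016) study a posterior and a screening algorithm for $\log p=O(n)$. Their assumption (A4) requires a squared distance above $6\sigma^2k\log p$ for all wrong models of rank at most $K_0k$, where $K_0>6$. This leaves a factor of $k$ between the sufficient and the necessary conditions. It also leaves open whether a larger $K_0$ permits a smaller threshold.

Nearly orthogonal designs cannot settle these questions. In such a design, a model that omits $t$ active regressors is about $t$ times as far away, in squared distance, as a model that omits one. This pays for the roughly $p^t$ models of that kind. A hard design needs $p^{ck}$ candidate means that are crowded together, while each stays far from every model of size $K_0k$ that omits even one of its regressors.

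We construct such a design, and draw three conclusions from it.

1. If $\log p\ge C_0kd^2$ and $n\ge C_0d\log p$, a separation of $c_0\sigma^2(k^2/d)\log p$ from all wrong models of size $d$ does not suffice for selection by any method.
2. Under the same conditions it does not suffice for screening either.
3. Together with the usual $\sigma^2\log p$ term, this bound is sharp in order. For fixed $k$ and $d=K_0k$, with $p\to\infty$ and $n\ge C_0d\log p$, the optimal threshold is of order $\sigma^2(1+k/K_0)\log p$.

A quadratic dependence on sparsity appears in two related problems. Cai and Guo (2017) obtain it for inference on one coefficient, using many coefficients too small to be detected. The separation condition excludes such coefficients. Chen et al. (2026) obtain it for support recovery with adversarial noise, whereas our noise is Gaussian. To our knowledge, no lower bound growing with $k$ was known for the present problem.

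The construction borrows from coding theory. Encoding local views by columns that cancel when the views agree is a device from the hardness of lattice problems (Arora et al., 1997; Dinur et al., 2003). Crowded sets of sparse vectors appear in the locally dense codes of Dumer et al. (2003), and Bhattiprolu et al. (2024) use tensor codes to study sparse vectors in real subspaces. We also use subspace designs (Guruswami and Xing, 2013; Guruswami and Kopparty, 2016) and their link with Brascamp–Lieb inequalities (Brakensiek et al., 2025), subspace evasive sets (Guruswami and Wang, 2013), and the $\ell_1$ property of expanders (Berinde et al., 2008). The new step is Lemma 4.3. It shows that a thinning mild enough to leave many tensor codewords already turns the local code into a good expander.

The upper bound combines standard ideas. These are bias correction (Zhang and Zhang, 2014), the duality for linear functionals (Donoho, 1994) and Maurey's sampling argument (Pisier, 1981).

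Section 2 describes the design and the selection rule, and Section 3 states the results. All proofs are in Section 4.

## 2 The Proposed Design and Selection Rule

### 2.1 Setup

We observe
$$\mathbf y=X\beta+\mathbf e,\qquad \mathbf e\sim N(\mathbf 0,\sigma^2I_n),$$
where $X$ is a known non-stochastic $n\times p$ matrix. A model is a set $\alpha\subseteq\{1,\dots,p\}$. We write $X_\alpha$ for its columns, $P_\alpha$ for the projection onto their span, and $\mathbf 1_\alpha$ for its indicator vector. The true model $\alpha_c$ is the support of $\beta$. A vector is $m$-sparse if it has at most $m$ non-zero entries. A prime denotes transposition, and $\|\cdot\|$ is the Euclidean norm.

The *separation of order $d$* is
$$\Delta_d(\beta)=\min\big\{\|(I-P_\alpha)X\beta\|^2:\ |\alpha|\le d,\ \alpha\not\supseteq\alpha_c\big\},$$
with $\Delta_d(\mathbf 0)=\infty$. Replacing the size of $\alpha$ by its rank gives the same number. Thus assumption (A4) of Mukhopadhyay and Dutta (2016) is a lower bound on $\Delta_d$ with $d=K_0|\alpha_c|$.

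Fix $1\le k\le d$ and a sequence $p=p_n\to\infty$. Call $\kappa$ *sufficient* if, for every sequence of designs, there are rules $\hat\alpha$ depending only on $(\mathbf y,X,k,d)$ such that
$$\sup\big\{P_{\beta,\sigma}(\hat\alpha\ne\alpha_c):\ \sigma>0,\ |\alpha_c|\le k,\ \Delta_d(\beta)\ge\kappa\sigma^2\log p\big\}\to0 .$$
Let $\kappa^*(k,d)$ be the infimum of the sufficient values.

### 2.2 Design Specification

Let $2\le k\le d$, and put
$$N=\lfloor k/2\rfloor,\qquad m=d+k,\qquad \rho=2^{-9},\qquad\theta=2^{-12}.$$
Let $s\ge2^{12}m$ be a multiple of $2^{10}$, and put $a=\rho Ns/2$ and $q=sa$. Then
$$a^2=4\theta Nq,\qquad \theta q\ge4m^2. \tag{2.1}$$
Let $V$ be the space of $s\times a$ matrices over $\mathbb F_2$, so that $|V|=2^q$. The design is built in four steps.

*1. Encoding.* Take $\Pi_1,\dots,\Pi_N\in V$ from Lemma 4.1, and define linear maps $\phi_i(g)=g\Pi_i'$ on $V$. A binary $a\times a$ matrix $M$ has *row views* $g_i(M)=\Pi_iM$ and *column views* $h_j(M)=\Pi_jM'$, for $1\le i,j\le N$. All views lie in $V$, and they agree in pairs:
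$$\phi_j(g_i(M))=\Pi_iM\Pi_j'=\phi_i(h_j(M))'. \tag{2.2}$$

*2. Thinning.* Take the set $A\subseteq V$ of Lemma 4.2, and its translates $A_1,\dots,A_N,B_1,\dots,B_N$ from Lemma 4.5. Put
$$\mathcal M=\{M:\ g_i(M)\in A_i\text{ and }h_j(M)\in B_j\text{ for all }i,j\}.$$

*3. Regressors.* There is one *coded* regressor for each pair $(i,g)$ with $g\in A_i$, and a separate one for each pair $(j,h)$ with $h\in B_j$. The rest of the $p$ regressors are *spare*. We will choose $s$ so that at least two are spare.

Define a real matrix $G$ with rows indexed by triples $(i,j,z)$, where $z\in\mathbb F_2^{s\times s}$.

- The column of $(i,g)$ has entry $+1$ in the $N$ rows $(i,j,\phi_j(g))$, $1\le j\le N$.
- The column of $(j,h)$ has entry $-1$ in the $N$ rows $(i,j,\phi_i(h)')$, $1\le i\le N$.
- All other entries are zero.

Let $D_0$ be diagonal, with entry $1$ for coded regressors and $N$ for spare ones. Set
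$$X_0=\begin{pmatrix}\sqrt N\,G\\ D_0\end{pmatrix}.$$

*4. Compression.* Multiply $X_0$ by the matrix $\Phi$ of Lemma 4.7, which has $n$ rows. Rescale each column of $\Phi X_0$ to squared length $n$. The result is $X$.

For $M\in\mathcal M$, let $\alpha(M)$ consist of the $2N$ regressors $(i,g_i(M))$ and $(j,h_j(M))$. By (2.2), their columns in $G$ cancel, so
$$\|X_0\mathbf 1_{\alpha(M)}\|^2=2N. \tag{2.3}$$
This is why the candidate means are crowded. On the other hand, a large coefficient on one row view must either leave a residual in $G$ or be cancelled by column views from many different blocks. Lemma 4.6 shows that both options are costly for a sparse vector.

### 2.3 Selection Rule

The rule takes an arbitrary design, an upper bound $k\le p$ on $|\alpha_c|$, and an integer $d\ge k$. Put $L=\log p$, $x=\sqrt L$, and
$$R=\sqrt{2k}+\sqrt{2kL+2x},\quad \lambda=\sqrt{2L+2x},\quad \xi=1+\sqrt{2x},\quad r=1\vee\Big\lfloor\frac{d-k}{2k}\Big\rfloor .$$

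*Fitting.* Let $\hat\beta$ minimize $\|\mathbf y-Xb\|$ over $k$-sparse $b$. Put
$$\hat\sigma=\|\mathbf y-X\hat\beta\|/(\sqrt n-R-\xi).$$

*Selection when $d\ge3k$.* For each regressor $j$, let
$$\gamma_j=\min\{\|X\nu\|:\ \nu_j=1,\ \nu\text{ is }2kr\text{-sparse}\},$$
and take the vector $u_j$ of Lemma 4.9. Select $j$ if
$$Z_j=\gamma_j\hat\beta_j+u_j'(\mathbf y-X\hat\beta)$$
satisfies $|Z_j|>\hat\sigma(\lambda+2R/\sqrt r)$.

*Selection when $d<3k$.* Select $j$ if $\|(I-P_\alpha)X\hat\beta\|>2\hat\sigma R$ for every $\alpha$ with $|\alpha|\le k$ and $j\notin\alpha$.

The rule uses exhaustive search. Its purpose is to show that the lower bound is attained.

## 3 Optimality of the Separation Condition

Throughout, $C_0=2^{26}$ and $c_0=2^{-26}$. We have not tried to optimize these constants. We use two assumptions.

**(C1)** $n\ge C_0\,d\log p$.

**(C2)** $\log p\ge C_0\,kd^2$.

Assumption (C1) allows $\log p=b_0n$ for $b_0\le1/(C_0d)$. For fixed $k$ and $d$, it holds eventually whenever $\log p=o(n)$, and (C2) holds for all large $p$.

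### 3.1 Results for Known Error Variance

**Theorem 3.1.** *Let $2\le k\le d$, and assume (C1) and (C2). There is an $n\times p$ design $X$, with all columns of squared length $n$, such that the following hold.*

*(a) For $1\le|\alpha|\le d+k$, all eigenvalues of $X_\alpha'X_\alpha/n$ lie in $[1/(2k^2),\,2d]$.*

*(b) For each $\sigma>0$ there is a finite set $\mathcal B$ of coefficient vectors, each with exactly $k$ non-zero entries and with*
$$\Delta_d(\beta)\ge c_0\,\sigma^2\,\frac{k^2}{d}\log p,$$
*such that every rule $\hat\alpha$ with $|\hat\alpha|\le p^{c_0}$ satisfies*
$$\frac1{|\mathcal B|}\sum_{\beta\in\mathcal B}P_{\beta,\sigma}(\alpha_c\subseteq\hat\alpha)\le2p^{-c_0k}.$$
*The rule may be randomized, and may depend on $\sigma$ and $\mathcal B$.*

**Remark 3.1.** Assumption (C2) gives $p^{c_0}\ge d$. The theorem therefore applies to every method that screens down to $d$ regressors. It also applies to exact selection, because an output with more than $k$ regressors can be replaced by the empty set without loss. In particular, it covers every choice of prior.

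**Remark 3.2.** By part (a), the true models satisfy the eigenvalue assumption (A2) of Mukhopadhyay and Dutta (2016). We do not impose their assumption (A3), which bounds the largest eigenvalue of $X'X/n$ by $p^{o(1)}$. For columns of squared length $n$, that eigenvalue is at least $p/n$. Hence (A3) excludes every such design when $p\ge n^2$.

### 3.2 Results for Unknown Error Variance

**Theorem 3.2.** *Let $\hat\alpha$ be the rule of Section 2.3, applied to an arbitrary design, and suppose that $|\alpha_c|\le k\le d\wedge p$.*

*(a) Suppose that $p$ exceeds an absolute constant, $n\ge32k\log p$, and*
$$\Delta_d(\beta)\ge250\,\sigma^2(1+k^2/d)\log p .$$
*Then $P_{\beta,\sigma}(\hat\alpha\ne\alpha_c)\le5\exp(-\sqrt{\log p})$.*

*(b) Suppose that $k$ and $d$ are fixed, $p\to\infty$ and $\log p=o(n)$. Then the same error bound holds for all large $n$, uniformly over designs and over parameters with*
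$$\Delta_d(\beta)\ge\sigma^2\big(\sqrt2+13k/\sqrt d\,\big)^2\log p .$$

The two theorems determine the order of the threshold.

**Theorem 3.3.** *Fix $1\le k\le d$, and let $p\to\infty$ under (C1). Then*
$$\frac{c_0}2\Big(1+\frac{k^2}d\Big)\le\kappa^*(k,d)\le250\Big(1+\frac{k^2}d\Big).$$
*If also $\log p=o(n)$, then $2\le\kappa^*(k,d)\le(\sqrt2+13k/\sqrt d)^2$. These bounds remain true if the rules are given $\sigma$ and $|\alpha_c|$.*

**Remark 3.3.** Take $d=K_0k$. Under (C1), the threshold $6\sigma^2k\log p$ can be lowered to the order $\sigma^2(1+k/K_0)\log p$, and no further. For fixed $K_0$, the factor $k$ cannot be replaced by any function that is $o(k)$. A threshold with no factor depending on $k$ requires separation from models whose size is of order $k^2$.

**Remark 3.4.** Suppose that $\sigma$ is known, $k\ge2$ and $d=K_0k$ are fixed, and $n\to\infty$ with $\log p>n/(C_0d)$.

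Use the design of Theorem 3.1 on $\lfloor e^{n/(C_0d)}\rfloor$ regressors, and fill the remaining columns with copies of a spare column that is never active. This leaves $\Delta_d$ unchanged on $\mathcal B$. So selection is impossible at a separation of order $n\sigma^2/K_0^2$.

Conversely, $\Delta_d\ge5n\sigma^2$ always suffices. Select $j$ when $\mathbf y$ is farther than $1.1\sigma\sqrt n$ from every model of size at most $k$ that omits $j$. This rule is correct whenever $\|\mathbf e\|\le1.1\sigma\sqrt n$.

Hence, for known variance, fixed $k\ge2$ and any rate at which $p\to\infty$, the optimal separation is $\sigma^2\min\{k\log p,\,n\}$, up to factors depending only on $K_0$. We do not determine the dependence on $K_0$ outside (C1). Nor do we claim the lower bound of Theorem 3.1 when (C2) fails.

## 4 Appendix

### 4.1 Auxiliary Results

Lemmas 4.1–4.6 use the notation of Section 2.2. Dimensions in Lemmas 4.1–4.3 are over $\mathbb F_2$. The first two lemmas are standard random constructions, proved here with the parameters that we need.

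**Lemma 4.1.** *There are $\Pi_1,\dots,\Pi_N\in V$ such that $\bigcap_i\ker\Pi_i=\{0\}$ and*
$$\sum_{i=1}^N\dim(U\cap\ker\phi_i)\le\rho N\dim U \tag{4.1}$$
*for every subspace $U\subseteq V$ with $\dim U\le m$.*

*Proof.* Choose the $\Pi_i$ independently and uniformly. We first consider subspaces $E\subseteq\mathbb F_2^a$ of dimension $w$, where $1\le w\le m$. There are at most $2^{aw}$ of them.

Such an $E$ has at most $2^{ww_i}$ subspaces of dimension $w_i$, and each lies in $\ker\Pi_i$ with probability $2^{-sw_i}$. Hence
$$P\{\dim(E\cap\ker\Pi_i)\ge w_i\}\le2^{-(s-m)w_i}.$$
There are at most $2^{wN}$ sequences $(w_i)$ with $0\le w_i\le w$. So the probability that some $E$ violates
$$\sum_i\dim(E\cap\ker\Pi_i)\le\rho N\dim E \tag{4.2}$$
is at most
$$\sum_{w=1}^m2^{aw+wN-(s-m)\rho Nw}=\sum_{w=1}^m2^{-wN\{\rho(s/2-m)-1\}}\le\sum_{w\ge1}4^{-w}<1 .$$
Fix matrices for which (4.2) holds for all these $E$. The case $\dim E=1$ shows that the kernels have trivial intersection.

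Now let $U\subseteq V$. Let $U_t\subseteq\mathbb F_2^a$ consist of the $t$-th rows of those elements of $U$ whose first $t-1$ rows vanish. Then $\dim U=\sum_t\dim U_t$. A matrix lies in $\ker\phi_i$ exactly when all its rows lie in $\ker\Pi_i$. Therefore
$$(U\cap\ker\phi_i)_t\subseteq U_t\cap\ker\Pi_i .$$
Applying (4.2) to each $U_t$ and summing over $t$ gives (4.1). ∎

**Lemma 4.2.** *There is a set $A\subseteq V$ with $|A|\ge2^{(1-\theta)q-1}$ such that every $W\subseteq A$ with $|W|\le m$ satisfies $\dim\operatorname{span}W\ge\theta|W|$.*

*Proof.* Keep each point of $V$ independently with probability $2^{-\theta q}$. At most $2^{qt+tw}$ sets of size $w$ have a span of dimension $t$. If $t<\theta w$, then $\theta w-t\ge\theta$, because $1/\theta$ is an integer. By (2.1), the expected number of retained sets that violate the conclusion is at most
$$m^2\,2^{m^2-\theta q}\le1/4 .$$
By Chebyshev's inequality, $|A|$ falls below half its mean with probability at most $4\cdot2^{-(1-\theta)q}\le1/4$. Thus some outcome has both properties. ∎

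The next proof uses the entropic Brascamp–Lieb inequality, which goes back to Christ et al. (2013). We use the form stated and proved in Brakensiek et al. (2025, Theorem 1.8).

> Let $U$ be a finite-dimensional space over a finite field, let $\phi_i$ be linear maps on $U$, and let $s_i\ge0$. Suppose that $\dim E\le\sum_is_i\dim\phi_i(E)$ for every subspace $E\subseteq U$. Then $H(Z)\le\sum_is_iH(\phi_i(Z))$ for every $U$-valued random variable $Z$.

Here $H$ is Shannon entropy, which we measure in bits.

**Lemma 4.3.** *If $W$ lies in a translate of $A$ and $|W|\le m$, then*
$$\sum_{i=1}^N|\phi_i(W)|\ge\tfrac34N|W| .$$

*Proof.* The maps are linear, so we may assume that $W\subseteq A$. Call $g\in W$ *$i$-isolated in $W$* if no other point of $W$ has the same image under $\phi_i$.

It is enough to show that every non-empty $W\subseteq A$ with $|W|\le m$ has a point that is $i$-isolated for at least $3N/4$ indices. Removing that point lowers $\sum_i|\phi_i(W)|$ by at least $3N/4$, and the lemma follows by induction.

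Suppose, to the contrary, that each point of such a $W$ fails to be isolated for more than $N/4$ indices. Put $U=\operatorname{span}W$.

*Step 1: points of small subsets are usually isolated.* Let $Z$ be uniform on a non-empty set $K\subseteq W$. By (4.1), the Brascamp–Lieb inequality applies on $U$ with $s_i=1/\{(1-\rho)N\}$. It gives
$$\frac1N\sum_iH(Z\mid\phi_i(Z))\le\rho\log_2|K| .$$
The $i$-th conditional entropy is the expected logarithm of the size of the fibre of $Z$ in $K$. It is therefore at least the probability that $Z$ is not $i$-isolated in $K$. Hence, for an independent uniform index $I$,
$$P(Z\text{ is not }I\text{-isolated in }K)\le\rho\log_2|K| . \tag{4.3}$$

*Step 2: a few random indices connect $W$ into large components.* Let $I_1,\dots,I_{256}$ be independent uniform indices. At time $t$, join two points of $W$ if they have the same image under one of $\phi_{I_1},\dots,\phi_{I_t}$. Let $K_t(g)$ be the connected component of $g$.

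Condition on $I_1,\dots,I_t$, and write $K=K_t(g)$. Let $Y$ be the proportion of points of $K$ that are $I_{t+1}$-isolated in $K$ but not in $W$. Each such point is joined at time $t+1$ to a point outside $K$. These outside points are distinct, since they have distinct images under $\phi_{I_{t+1}}$. Thus
$$|K_{t+1}(g)|\ge(1+Y)|K| .$$
If $|K|\le2^{64}$, then our supposition and (4.3) give
$$EY\ge\tfrac14-64\rho=\tfrac18 .$$
Since $1/(1+Y)\le1-Y/2$ on $[0,1]$, we get $E\{1/(1+Y)\}\le15/16$.

Components only grow. So the expectation of $|K_t(g)|^{-1}\mathbf 1\{|K_t(g)|\le2^{64}\}$ shrinks by a factor of at least $15/16$ at every step. It follows that
$$E\,|K_{256}(g)|^{-1}\le(15/16)^{256}+2^{-64}<2^{-13}=\theta/2 .$$
The number of final components is $Q=\sum_{g\in W}|K_{256}(g)|^{-1}$. Therefore $EQ<\theta|W|/2$.

*Step 3: large components force a small span.* Points in one component are congruent modulo $\sum_t(U\cap\ker\phi_{I_t})$. Hence
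$$\dim U\le Q+\sum_{t=1}^{256}\dim(U\cap\ker\phi_{I_t}).$$
Take expectations, and use (4.1) and $256\rho=1/2$. This gives
$$\dim U\le2EQ<\theta|W|,$$
which contradicts Lemma 4.2. ∎

For $f:V\to\mathbb R$, write $(\phi_{i*}f)(z)=\sum_{g:\,\phi_i(g)=z}f(g)$. The next lemma is the $\ell_1$ inequality of Berinde et al. (2008) for our expander.

**Lemma 4.4.** *If $f$ is supported on at most $m$ points of a translate of $A$, then*
$$\sum_i\|\phi_{i*}f\|_1\ge\tfrac N2\|f\|_1 .$$

*Proof.* On each fibre of $\phi_i$ we have $|\sum f|\ge2\max|f|-\sum|f|$. The sum of the fibre maxima equals $\int_0^\infty|\phi_i(W_t)|\,dt$, where $W_t=\{|f|>t\}$. By Lemma 4.3,
$$\sum_i\|\phi_{i*}f\|_1\ge2\cdot\tfrac34N\int_0^\infty|W_t|\,dt-N\|f\|_1=\tfrac N2\|f\|_1 .\qquad∎$$

**Lemma 4.5.** *The translates $A_i$ and $B_j$ of $A$ can be chosen so that $|\mathcal M|\ge2^{\theta Nq}$. The map $M\mapsto\alpha(M)$ is one-to-one.*

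*Proof.* Choose the $2N$ translations independently and uniformly. Each $M$ then belongs to $\mathcal M$ with probability $(|A|/|V|)^{2N}$. By Lemma 4.2 and (2.1),
$$E|\mathcal M|\ge2^{a^2-2N(\theta q+1)}=2^{2N(\theta q-1)}\ge2^{\theta Nq}.$$
Some choice attains at least the mean. The row views determine $M$, because $\bigcap_i\ker\Pi_i=\{0\}$. ∎

**Lemma 4.6.** *Every $m$-sparse $\nu\in\mathbb R^p$ satisfies*
$$\|X_0\nu\|^2\ge\frac{N^2}{8m}\|\nu\|_\infty^2 .$$

*Proof.* If the largest coordinate of $\nu$ belongs to a spare regressor, the block $D_0$ gives the claim. Otherwise, let $f_i$ and $\tilde f_j$ be the restrictions of $\nu$ to the regressors indexed by $A_i$ and $B_j$. By the definition of $G$,
$$(G\nu)_{(i,j,z)}=(\phi_{j*}f_i)(z)-(\phi_{i*}\tilde f_j)(z').$$
Fix $i$. Lemma 4.4 and the triangle inequality give
$$\frac N2\|f_i\|_1\le\sum_j\|\phi_{j*}f_i\|_1\le\sum_j\|\tilde f_j\|_1+\|G\nu\|_1\le\|\nu\|_1+\|G\nu\|_1 .$$
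The vectors $\nu$ and $G\nu$ have at most $m$ and $Nm$ non-zero entries, respectively. So the right side is at most
$$\sqrt m\,\big(\|\nu\|+\sqrt N\|G\nu\|\big)\le\sqrt{2m}\,\|X_0\nu\| .$$
The same argument applies to each $\tilde f_j$. Hence $\frac N2\|\nu\|_\infty\le\sqrt{2m}\,\|X_0\nu\|$. ∎

**Lemma 4.7.** *Let $X_0$ be any real matrix with $p$ columns. Suppose that $\log p\ge4$, $1\le m\le p$ and $\epsilon=3\sqrt{m\log p/n}<1$. There is a matrix $\Phi$ with $n$ rows such that, for all $m$-sparse $\nu$,*
$$(1-\epsilon)\|X_0\nu\|\le\|\Phi X_0\nu\|\le(1+\epsilon)\|X_0\nu\| .$$

*Proof.* The singular values of an $n\times m$ standard Gaussian matrix lie within $\sqrt m+t$ of $\sqrt n$, except with probability at most $2e^{-t^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Give $\Phi$ independent $N(0,1/n)$ entries. Apply this bound, with $t^2=3m\log p$, to the span of each set of $m$ columns of $X_0$. The total failure probability is at most $2p^{-m/2}<1$. ∎

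**Lemma 4.8.** *Let $P_t=N(\mu_t,\sigma^2I)$ for $0\le t\le J$. Let $E_1,\dots,E_J$ be events, which may also involve independent randomization, such that at most $\ell$ of them occur together. Suppose that $0<\Lambda\le\log(J/\ell)$, $0<\eta<1/2$, and*
$$\|\mu_t-\mu_0\|^2\le2(1-2\eta)\sigma^2\Lambda\quad\text{for all }t .$$
*Then $J^{-1}\sum_{t=1}^JP_t(E_t)\le2e^{-\eta^2\Lambda/4}$.*

*Proof.* Under $P_t$, the variable $\log(dP_t/dP_0)$ is $N(v/2,v)$ with $v\le2(1-2\eta)\Lambda$. It exceeds $(1-\eta)\Lambda$ with probability at most $e^{-\eta^2\Lambda/4}$. Hence
$$P_t(E_t)\le e^{(1-\eta)\Lambda}P_0(E_t)+e^{-\eta^2\Lambda/4}.$$
Average over $t$, and use $\sum_tP_0(E_t)\le\ell\le Je^{-\Lambda}$. ∎

**Lemma 4.9.** *In the notation of Section 2.3, for each $j$ there is a vector $u_j$ with $\|u_j\|\le1$ such that*
$$|\gamma_j\delta_j-u_j'X\delta|\le\|X\delta\|/\sqrt r\quad\text{for all }2k\text{-sparse }\delta .$$

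*Proof.* By definition, $\gamma_j|\nu_j|\le\|X\nu\|$ for every $2kr$-sparse $\nu$. So the symmetric set
$$\mathcal K=\{(X\delta,\gamma_j\delta_j):\ \delta\text{ is }2k\text{-sparse},\ \|X\delta\|\le1\}$$
is bounded.

Let $(z,t)$ be a convex combination of points of $\mathcal K$. Draw $r$ of the corresponding vectors $\delta$ independently with the weights of that combination, and let $\bar\delta$ be their average. Then $\bar\delta$ is $2kr$-sparse, and $E\|X\bar\delta-z\|^2\le1/r$. Therefore
$$t=E(\gamma_j\bar\delta_j)\le E\|X\bar\delta\|\le\|z\|+r^{-1/2}.$$
This inequality extends to the closed convex hull $\mathcal C$ of $\mathcal K$, which is compact. By the minimax theorem,
$$\min_{\|u\|\le1}\max_{(z,t)\in\mathcal C}(t-u'z)=\max_{(z,t)\in\mathcal C}(t-\|z\|)\le r^{-1/2}.$$
Let $u_j$ be a minimizer. Symmetry and scaling give the claim when $X\delta\ne0$. When $X\delta=0$, both sides vanish. ∎

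### 4.2 Main Results

**Proof of Theorem 3.1.** Let $s$ be the largest multiple of $2^{10}$ for which
$$q=Ns^2/2^{10}\le\tfrac12\log_2p .$$
At $s=2^{12}m$, the left side is $2^{14}Nm^2\le2^{15}kd^2$. So (C2) gives $s\ge2^{12}m$. Since $(s+2^{10})^2\le2s^2$, maximality gives $q\ge\frac14\log_2p$.

There are at most $2N2^q\le k\sqrt p\le p-2$ coded regressors. Thus the construction of Section 2.2 applies. By Lemma 4.5,
$$|\mathcal M|\ge p^{\theta N/4}. \tag{4.4}$$
By (C1), Lemma 4.7 holds with $\epsilon\le1/4$. Hence, for all $m$-sparse $\nu$,
$$\tfrac12\|X_0\nu\|^2\le\|\Phi X_0\nu\|^2\le2\|X_0\nu\|^2. \tag{4.5}$$

*Eigenvalues.* We have $\|X_0\nu\|\ge\|\nu\|$, and each column of $X_0$ has squared length at most $1+N^2$. By (4.5), after the columns are rescaled, every $m$-sparse $b$ satisfies
$$\|Xb\|^2\ge\frac{n\|b\|^2}{4(1+N^2)}\ge\frac{n\|b\|^2}{2k^2}.$$
The upper bound in (a) follows from the trace of $X_\alpha'X_\alpha/n$, which is $|\alpha|\le2d$.

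*The parameters.* Put $\tau^2=\theta\sigma^2(\log p)/32$. Let $\alpha_0$ be empty if $k$ is even, and let it consist of one fixed spare regressor if $k$ is odd. For $M\in\mathcal M$, let $\beta_M$ be the vector with support $\alpha(M)\cup\alpha_0$ obtained from $\tau\mathbf 1_{\alpha(M)\cup\alpha_0}$ by undoing the column rescaling. Thus
$$\mu_M:=X\beta_M=\tau\Phi X_0\mathbf 1_{\alpha(M)\cup\alpha_0}.$$
Let $\mathcal B=\{\beta_M:M\in\mathcal M\}$. Each of its elements has exactly $k$ non-zero entries.

*Separation.* Suppose that $|\alpha|\le d$ and that $\alpha$ omits an active regressor of $\beta_M$. Then
$$(I-P_\alpha)\mu_M=\Phi X_0\nu,\qquad\nu=\tau\mathbf 1_{\alpha(M)\cup\alpha_0}-b,$$
for some $b$ supported on $\alpha$. The vector $\nu$ is $m$-sparse, and it equals $\tau$ at the omitted regressor. Use (4.5) and Lemma 4.6, together with $N\ge k/3$ and $m\le2d$. We obtain
$$\Delta_d(\beta_M)\ge\frac{N^2\tau^2}{16m}\ge\frac{k^2\tau^2}{288d}=\frac{\theta}{9216}\,\sigma^2\frac{k^2}d\log p\ge c_0\sigma^2\frac{k^2}d\log p .$$

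*Failure of screening.* Put $\mu_0=\tau\Phi X_0\mathbf 1_{\alpha_0}$ and $\Lambda=\frac18\theta N\log p$. By (2.3) and (4.5),
$$\|\mu_M-\mu_0\|^2\le4N\tau^2=\sigma^2\Lambda .$$
Let $E_M$ be the event $\{\alpha(M)\cup\alpha_0\subseteq\hat\alpha\}$. The sets $\alpha(M)$ are distinct and have size $2N$. Since $|\hat\alpha|\le p^{c_0}$, at most
$$\ell=p^{2Nc_0}\le p^{\theta N/8}$$
of these events occur together. By (4.4), $\log(|\mathcal M|/\ell)\ge\Lambda$. Lemma 4.8 with $\eta=1/4$ now bounds the average success probability by
$$2e^{-\Lambda/64}=2p^{-\theta N/512}\le2p^{-c_0k}.\qquad∎$$

**Proof of Theorem 3.2.** Put $\lambda_0=\sqrt{2\log k+2x}$. By Gaussian concentration and union bounds, the following hold together with probability at least $1-5e^{-x}$:

1. $\|P_{\alpha\cup\alpha_c}\mathbf e\|\le\sigma R$ for all $|\alpha|\le k$;
2. $\big|\|\mathbf e\|/\sigma-\sqrt n\big|\le\xi$;
3. $|u_j'\mathbf e|\le\sigma\lambda$ for all $j$, and $|u_j'\mathbf e|\le\sigma\lambda_0$ for all $j\in\alpha_c$.

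For the first statement, it is enough to consider the at most $p^k$ sets of size $k$, and each projection has rank at most $2k$. We work on this event.

Let $\delta=\hat\beta-\beta$, which is $2k$-sparse. The inequality $\|\mathbf y-X\hat\beta\|\le\|\mathbf e\|$ gives $\|X\delta\|^2\le2\mathbf e'X\delta$. Therefore
$$\|X\delta\|\le2\sigma R. \tag{4.6}$$
Projecting off the true and the fitted models shows that $\|\mathbf y-X\hat\beta\|\ge\|\mathbf e\|-\sigma R$. Hence
$$\sigma\le\hat\sigma\le\omega\sigma,\qquad\omega=\frac{\sqrt n+\xi}{\sqrt n-R-\xi}.$$
The denominator is positive for large $p$ under either set of assumptions. We claim that $\hat\alpha=\alpha_c$ whenever
$$\sqrt{\Delta_d(\beta)}/\sigma>\omega\lambda+\lambda_0+2(1+\omega)R/\sqrt r. \tag{4.7}$$

*Case I: $d\ge3k$.* Let $j\in\alpha_c$, and let $\nu$ attain the minimum that defines $\gamma_j$. The vector $\beta-\beta_j\nu$ vanishes at $j$ and has at most $k+2kr\le d$ non-zero entries. So
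$$\gamma_j|\beta_j|\ge\sqrt{\Delta_d(\beta)} .$$
For every $j$ we have
$$Z_j=\gamma_j\beta_j+u_j'\mathbf e+(\gamma_j\delta_j-u_j'X\delta).$$
By Lemma 4.9 and (4.6), the last term is at most $2\sigma R/\sqrt r$ in absolute value.

An inactive regressor thus has $|Z_j|\le\sigma(\lambda+2R/\sqrt r)$, and is not selected. An active one has
$$|Z_j|\ge\sqrt{\Delta_d(\beta)}-\sigma(\lambda_0+2R/\sqrt r),$$
and is selected under (4.7).

*Case II: $d<3k$.* Here $r=1$. If $j\notin\alpha_c$, take $\alpha=\alpha_c$. Then $\|(I-P_\alpha)X\hat\beta\|\le2\sigma R$ by (4.6), so $j$ is not selected.

If $j\in\alpha_c$, every model of size at most $k$ that omits $j$ is at distance at least $\sqrt{\Delta_d(\beta)}-2\sigma R$ from $X\hat\beta$. Under (4.7), this exceeds $2\hat\sigma R$. The claim follows.

It remains to check (4.7). In both cases $r\ge d/(5k)$. As $p\to\infty$, uniformly in $k$ and $d$,
$$R=(1+o(1))\sqrt{2kL},\qquad R/\sqrt r\le(1+o(1))\sqrt{10}\,k\sqrt{L/d},\qquad\lambda_0\le\lambda=(1+o(1))\sqrt{2L}.$$

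In part (a), $n\ge32kL$ gives $\omega\le4/3+o(1)$. For large $p$, the right side of (4.7) is then less than $(4+15k/\sqrt d)\sqrt L$. Its square is less than $250(1+k^2/d)L$, by the Cauchy–Schwarz inequality.

In part (b), $\omega\to1$ and $\lambda_0=o(\sqrt L)$. The right side of (4.7) is then at most $(\sqrt2+4\sqrt{10}\,k/\sqrt d+o(1))\sqrt L$. Since $4\sqrt{10}<13$, the result follows. ∎

**Proof of Theorem 3.3.** The upper bounds follow from Theorem 3.2. For $k\ge2$, Theorem 3.1 and Remark 3.1 give
$$\kappa^*(k,d)\ge c_0k^2/d,$$
because (C2) holds for large $p$.

The remaining lower bound uses the usual nearly orthogonal example. Apply Lemma 4.7 with $X_0=I_p$ and $m=d+k$, and take $X=\Phi$. Let $\alpha_0=\{1,\dots,k-1\}$, and consider the vectors
$$\beta_t=\tau\mathbf 1_{\alpha_0\cup\{t\}},\qquad k\le t\le p .$$
Each has $\Delta_d(\beta_t)\ge(1-\epsilon)^2\tau^2$. Each mean is within $(1+\epsilon)\tau$ of $\tau X\mathbf 1_{\alpha_0}$.

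Fix $0<\eta<1/2$, put $\Lambda=\log(p-k+1)$, and choose $\tau$ so that
$$(1+\epsilon)^2\tau^2=2(1-2\eta)\sigma^2\Lambda .$$
By Lemma 4.8 with $\ell=1$, the average probability of correct selection tends to zero for every rule. Letting $\eta\to0$ gives
$$\kappa^*(k,d)\ge2\liminf_{n\to\infty}\Big(\frac{1-\epsilon}{1+\epsilon}\Big)^2 .$$
Under (C1) we have $\epsilon\le1/4$, so this is at least $1/2$. If $\log p=o(n)$, then $\epsilon\to0$ and the bound is $2$.

For $k\ge2$, we conclude that
$$\kappa^*(k,d)\ge\max\{1/2,\ c_0k^2/d\}\ge\tfrac{c_0}2(1+k^2/d).$$
For $k=1$, the bound $1/2$ is enough. Both examples allow the rule to know $\sigma$ and $|\alpha_c|$. ∎
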